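\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{Aassumption}{Assumption}
\renewcommand{\theAassumption}{A.\arabic{Aassumption}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A RATE-OPTIMAL DIAGNOSTIC CRITERION\\ FOR OMITTED FACTORS IN UNBALANCED PANELS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the number of latent factors omitted from a panel regression with $n$ assets, $T$ dates, and asset-specific slopes and regressors. The pattern of missing observations is arbitrary, the factors may be correlated with the regressors, and strong and weak factors may coexist. The criterion is a penalized sum of squared residuals, with weights that remove the bias due to unknown heteroskedasticity. With light-tailed, serially uncorrelated and weakly cross-sectionally dependent errors, it is consistent once the variance explained by the weakest factor is of larger order than $1/\sqrt{nT}+1/n$. The criterion of Gagliardini, Ossola and Scaillet (2019) needs a penalty of larger order than $1/T+1/n$, and its theory for the number of factors excludes entry and exit by large cohorts. We obtain the threshold as a function of cross-sectional and serial dependence, and prove a lower bound that matches it up to a constant. No relation between $n$ and $T$ is required.

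\medskip
\noindent\textit{JEL Classification:} C23, C38, C52, C58, G12.

\noindent\textit{Keywords:} unbalanced panel, weak factors, model selection, interactive fixed effects, minimax rate.
\end{abstract}

\section{Introduction}

A linear factor model supports arbitrage pricing when its errors are weakly correlated across assets (Ross (1976), Chamberlain and Rothschild (1983)). Before estimating risk premia, a researcher therefore wants to know how many common factors the observable ones have left out. Gagliardini, Ossola and Scaillet (2019, GOS) answer with an eigenvalue rule. They run one regression per asset, fill the unavailable residuals with zeros, and count the eigenvalues of the residual second-moment matrix that exceed a penalty. Their Propositions 1--3 establish the consistency of this rule.\footnote{Our references to GOS follow the numbering of arXiv:1612.04990, version of July 2017.}

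That result has three limitations. First, it assumes strong factors. The penalty must dominate $1/\min\{n,T\}$, so adding assets beyond $n=T$ does not lower the order of the detection threshold. Second, the result on the number of factors requires that the observability indicators have no factor structure of their own (their Assumption A.11). This fails when large cohorts of firms list or delist together, and Section 4 shows that the rule can then overestimate even without noise. Third, the omitted factors must be orthogonal to the regressors of every asset.

The literature relaxes these restrictions separately. One strand works with balanced panels. It includes the criteria of Bai and Ng (2002) and Ahn and Horenstein (2013), the extension of Ando and Bai (2015) to heterogeneous slopes, and the methods of Onatski (2010) and Freyaldenhoven (2022) for weaker factors. Fortin, Gagliardini and Scaillet (2023) test for the number of factors with fixed $T$ and heteroskedastic errors.

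A second strand allows for missing data. Jin, Miao and Su (2021) use cross-validation when entries are missing at random. Chen and Li (2022) use an information criterion, with independent observations, independent indicators, and factors whose explained variance dominates $1/\min\{n,T\}$. Zeng, Zeng and Zhu (2026) reach the exact spectral threshold for Gaussian data with proportional $n$ and $T$ and independent Bernoulli indicators. Bai and Ng (2021) and Xiong and Pelger (2023) estimate strong factors under block and staggered patterns, given their number. The simulations of Czarnowske and Stammann (2020) show that standard estimators of that number are sensitive to the pattern.

A third strand studies heteroskedastic principal components when $n$ is much larger than $T$ (Zhang, Cai and Wu (2022), Cai, Li, Chi, Poor and Chen (2021), Zhou and Chen (2025)). It is the source of the rate $1/\sqrt{nT}+1/n$, and of the idea that the error variances must be removed to reach it. These papers estimate a subspace of known dimension, without regressors. Cai et al.\ allow independently sampled entries, with bounds that depend on the ratio of factor strengths. Zhou and Chen remove that dependence for complete data. Both attain the rate up to logarithmic factors.

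In this paper, we remove the three limitations together. Our main result, Proposition 3, gives an estimator that asymptotically does not overestimate, whatever the observation pattern. With light-tailed errors, it finds the true number of factors once the variance explained by the weakest one is of larger order than
\begin{equation}\label{kstar}
\kappa^*=\sqrt{\frac{b}{nT}}+\frac{b}{n}+\frac{\rho}{T}.
\end{equation}
Here $b$ measures cross-sectional dependence, for example through the size of dependent blocks, and $\rho\in[0,1]$ measures serial correlation. The other factors may be arbitrarily strong, and $T$ may be fixed. Proposition 5 shows that no procedure improves on $\kappa^*$ by more than a constant. We know of no earlier selection result at this rate for a general observation pattern, or for asset-specific regressors. We also cover errors with finitely many moments. In the block-dependence setting where GOS verify their assumptions, our threshold is smaller than theirs by a power of $n$.

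The gain has a computational cost. The diagnostic for the presence of an omitted factor still takes a single eigenvalue, but counting the factors requires a nonconvex minimization. Our contribution is theoretical, and we report no simulations or empirical results.

Section 2 sets up the model. Section 3 gives the diagnostic, and Section 4 the estimator of the number of factors. Section 5 relates our measure of strength to the usual one and proves optimality. Section 6 discusses implementation. Appendix 1 states the condition on the errors, Appendix 2 contains the proofs, and Appendix 3 verifies the condition under linear and block dependence.

\section{Factor model of asset returns}

We use the panel model of GOS,
\begin{equation}\label{model}
R_{i,t}=x_{i,t}'\beta_i+\theta_i'h_t+u_{i,t},\qquad i=1,\dots,n,\quad t=1,\dots,T.
\end{equation}
The vector $x_{i,t}$ has fixed dimension $d$. It may contain a constant, observable factors, and their products with common or asset-specific instruments. The vector $h_t$ contains $m\geq0$ omitted factors. In vector form, $R_i=X_i\beta_i+H\theta_i+u_i$, where $H$ is $T\times m$ of rank $m$. We observe $(R_{i,t},x_{i,t})$ when $I_{i,t}=1$, and we call the regressors and indicators the \emph{design}.

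We condition on the design, the coefficients and the factors, so that only the errors are random. Observability may thus depend on regressors, loadings and factors in any way. All these objects may change with $(n,T)$, and limits are taken along any sequence of panels.

We write $\mu_j(\cdot)$ for the $j$th largest eigenvalue, $\odot$ for the Hadamard product, and $\|\cdot\|$, $\|\cdot\|_{op}$, $\|\cdot\|_*$ for the Euclidean or Frobenius, operator, and nuclear norms. Let $D_i=\diag(I_{i,1},\dots,I_{i,T})$ and $y_i=D_iR_i$. For a $T\times k$ matrix $F$ of candidate factors, let $\Pi_i(F)$ be the orthogonal projection on the column space of $D_i[X_i:F]$, and put
\[
M_i(F)=D_i-\Pi_i(F).
\]
Then $M_i(F)y_i$ is the vector of residuals from regressing the available returns of asset $i$ on its regressors and on $F$. We write $M_i$ when $k=0$. The diagonal elements $\ell_{i,t}(F)$ of $\Pi_i(F)$ are the leverages of this regression. We call $F$ \emph{admissible} if $\ell_{i,t}(F)\leq1/3$ for all $i,t$. The set of admissible $T\times k$ matrices, of any rank, is $\mathcal F_k$.

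\begin{assumption}\label{a1}
The matrix $H$ is admissible.
\end{assumption}

Suppose that regressors and factors are bounded, and that their second-moment matrix over the $T_i$ dates of asset $i$ has eigenvalues bounded away from zero. The leverages are then $O(1/T_i)$, so Assumption 1 only excludes very short histories. Assets may be trimmed beforehand by any rule based on the design, in which case $n$ counts those retained.

We measure strength by the fit that is lost when only $k$ factors are used:
\begin{equation}\label{Delta}
\Delta(F)=\frac1{nT}\sum_i\|M_i(F)H\theta_i\|^2,\qquad \Delta_k=\inf_{F\in\mathbb R^{T\times k}}\Delta(F).
\end{equation}
Thus $\Delta_0$ is the variance explained by all omitted factors, and $\Delta_{m-1}$ is that explained by the weakest. If $\Delta(F)=0$, the data could have been generated by the factors $F$, so a condition on $\Delta_k$ is needed for identification.

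Assumption A.1 in Appendix 1 describes the errors through a scale $\sigma$ and three numbers: $b$ for cross-sectional dependence, $\rho$ for serial correlation, and $L$ for tail thickness. It allows the variances to change over both $i$ and $t$. The rate in our results is
\begin{equation}\label{kappa}
\kappa=\sqrt{\frac b{nT}}+\frac{Lb}{n}\log^2\Big(e+\frac n{bT}\Big)+\frac\rho T .
\end{equation}
For sub-Gaussian errors we can take $L=1$. Then $\kappa^*\leq\kappa\leq C\kappa^*$, because $\log^2(e+x)\leq C(1+\sqrt x)$.

\section{Diagnostic criterion}

We first decide between $m=0$ and $m\geq1$. Let $\bar\varepsilon_i=M_iy_i$. GOS compare the largest eigenvalue of $(nT)^{-1}\sum_i\bar\varepsilon_i\bar\varepsilon_i'$ with a penalty. When $m=0$ and $n$ is much larger than $T$, that eigenvalue is of order $1/T$. This order comes from the error variances and not from sampling noise, so we estimate their contribution and subtract it. Define
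\[
\hat v_i=(M_i\odot M_i)^{-1}(\bar\varepsilon_i\odot\bar\varepsilon_i).
\]
Here and below, such inverses are taken on the observed dates and completed with zeros. They exist by Lemma 1 in Appendix 2. The vector $\hat v_i$ is the unbiased variance estimator of Hartley, Rao and Kiefer (1969), also studied by Cattaneo, Jansson and Newey (2018) and Dobriban and Su (2018). For a penalty $g=g(n,T)>0$, the criterion is
\begin{equation}\label{xi}
\xi=\mu_1(\hat S)-g,\qquad
\hat S=\frac1{nT}\sum_i\big[\bar\varepsilon_i\bar\varepsilon_i'-M_i\diag(\hat v_i)M_i\big].
\end{equation}
The next condition is used only in Proposition 1(b).

\begin{assumption}\label{a2}
For a constant $c>0$, we have $H'M_iH\geq cH'H$ and $\ell_{i,t}(H)\leq c/9$ for all $i,t$.
\end{assumption}

\begin{proposition}\label{p1}
Let Assumptions 1 and A.1 hold, and let $g/\kappa\to\infty$.
(a) If $m=0$, then $P(\xi<0)\to1$.
(b) If $m\geq1$ is fixed, Assumption 2 holds and $\Delta_0/g\to\infty$, then $P(\xi>0)\to1$.
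\end{proposition}

To see the gain, take the example of GOS with $n=T^{\bar\gamma}$, $\bar\gamma>1$, and one factor with loadings of order $T^{-a}$. Their rule detects the factor if $a<1/2$ and misses it if $a>1/2$. With bounded $b$ and $L$ and with $\rho=0$, criterion (\ref{xi}) with $g=\kappa\log T$ detects it for every $a<(1+\bar\gamma)/4$.

\section{Determining the number of factors}

Counting the large eigenvalues of a zero-filled matrix does not work for general patterns. Take no regressors, no errors, $\theta_i=1$ and $h_t=\pm1$. Let half of the assets be observed throughout, and let the others enter at mid-sample. Then $(nT)^{-1}\sum_i\bar\varepsilon_i\bar\varepsilon_i'$ has the two nonzero eigenvalues $(3\pm\sqrt5)/8$, although there is one factor. We therefore fit candidate factors on the observed dates only.

For admissible $F$, define the weights $w_i(F)=[M_i(F)\odot M_i(F)]^{-1}\one$ and the corrected sum of squares
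\begin{equation}\label{V}
V(F)=\frac1{nT}\sum_i\sum_t w_{i,t}(F)\,[M_i(F)y_i]_t^2 .
\end{equation}
The inner sum is the estimator of total error variance in Dobriban and Su (2018), applied to the regression of asset $i$. We use it as a loss function for $F$. With serially uncorrelated errors, the expected contribution of the errors to $V(F)$ does not depend on $F$. In the unweighted sum of squares, each added factor lowers that contribution by an amount of order $1/T$. For $k=0,\dots,T$, let
\begin{equation}\label{PC}
PC(k)=\inf_{F\in\mathcal F_k}V(F)+k^2g,\qquad \xi(k)=PC(k)-\min_{k<l\leq T}PC(l),
\end{equation}
with $\xi(T)=-\infty$. A negative $\xi(k)$ indicates that $k$ factors suffice, and a positive one that there are more.

\begin{proposition}\label{p2}
Let Assumptions 1 and A.1 hold, and let $\mathcal G$ be the event in Assumption A.1. For a constant $C$ that depends only on $d$ and $\sigma$, the following hold jointly with probability at least $1-P(\mathcal G^c)-C(m+1)\kappa/g$:
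(a) $\xi(m)<0$;
(b) $\xi(k)>0$ for every $k<m$ such that $\Delta_k\geq8m^2g$.
\end{proposition}

The bound holds for every $n$, every $T$ and every design. It yields our main result.

\begin{proposition}\label{p3}
Let $\hat k$ be the smallest $k$ with $\xi(k)<0$. Let Assumptions 1 and A.1 hold, and let $(m+1)\kappa/g\to0$. Then $P(\hat k\leq m)\to1$. If moreover $m=0$ or $\Delta_{m-1}\geq8m^2g$, then $P(\hat k=m)\to1$.
\end{proposition}

For fixed $m$, a suitable penalty exists whenever $\Delta_{m-1}/\kappa\to\infty$. There is no upper bound on the loadings or on the ratio of factor strengths, and no orthogonality between factors and regressors. As in GOS, no maximal number of factors has to be chosen. In addition, $m$ may grow with the sample.

The difficulty in the proof is to control $V(F)$ uniformly in $F$. A candidate may nearly vanish during the life of an asset, or be nearly collinear with its regressors, so $F\mapsto M_i(F)$ has no useful modulus of continuity. We approximate this map on average over assets, using only the fact that it is piecewise rational of low degree. For each $F$, the approximation is poor on a small set of assets. On that set we use the inequality $w_{i,t}(F)\geq1$, which gives a one-sided bound by an ordinary least-squares fit. Treating the two sets separately avoids any logarithmic loss.

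\section{Factor strength and optimality}

We now compare $\Delta_k$ with the eigenvalue $\mu_{k+1}(n^{-1}\sum_i\theta_i\theta_i')$ used by GOS. For a set $S$ of assets, let $M_S$ be the orthogonal projection on the intersection of the ranges of the $M_i$, $i\in S$. It keeps the dates common to these assets and partials out all their regressors. For a set $\mathcal N$ of at least $k+1$ assets, define the overlap
\[
\gamma_k(\mathcal N)=\min_{S\subset\mathcal N,\ |S|=k+1}\mu_m(H'M_SH/T).
\]

\begin{proposition}\label{p4}
For $k<m$ and disjoint sets $\mathcal N_1,\dots,\mathcal N_J$ of at least $k+1$ assets each,
\[
\sum_{j=1}^J\frac{\gamma_k(\mathcal N_j)}{k+1}\,\mu_{k+1}\Big(\frac1n\sum_{i\in\mathcal N_j}\theta_i\theta_i'\Big)
\leq\Delta_k\leq(m-k)\,\mu_1\Big(\frac{H'H}T\Big)\,\mu_{k+1}\Big(\frac1n\sum_i\theta_i\theta_i'\Big).
\]
\end{proposition}

For example, let $\mathcal N_1$ contain the firms listed throughout a window of length proportional to $T$. The overlap is bounded away from zero if, on that window, the factors are not close to collinear with each other or with the regressors of any $k+1$ of these firms. Suppose also that $H'H/T$ is bounded and that $\sum_{i\in\mathcal N_1}\theta_i\theta_i'\geq c\sum_i\theta_i\theta_i'$. Then $\Delta_k$ has the same order as the eigenvalue of GOS, however small it is. Alternatively, take the $\mathcal N_j$ to be $(k+1)$-tuples. Then $\Delta_k$ is bounded away from zero as soon as a positive fraction of the tuples have both $\gamma_k(\mathcal N_j)$ and $\mu_{k+1}(\sum_{i\in\mathcal N_j}\theta_i\theta_i')$ bounded away from zero.

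To state optimality, fix a design and the values $\sigma,b,\rho$. Let $\mathcal P_j(\underline\Delta)$ be the set of models (\ref{model}) with $j$ factors that satisfy Assumptions 1 and A.1 with $L=1$ and $P(\mathcal G)=1$, and that have $\Delta_{j-1}\geq\underline\Delta$ if $j\geq1$. The minimax error is
\[
\mathcal R_m(\underline\Delta)=\inf_{\tilde k}\ \max_{j\in\{m-1,m\}}\ \sup_{P\in\mathcal P_j(\underline\Delta)}P(\tilde k\neq j),
\]
where the infimum is over all estimators. Call a sequence of designs with $T\to\infty$ \emph{regular} if $\log n=o(T)$, the largest leverage of the regressors tends to zero, and two conditions hold for a constant $c_0>0$. Every asset has at least $c_0T$ observations, and there is a set $\mathcal N$ of at least $c_0n$ assets any $m$ of which share at least $c_0T$ dates.

\begin{proposition}\label{p5}
Fix $m\geq1$ and $\eta\in(0,1/2)$. There are positive constants $c$ and $C$, depending only on $m,\eta,d,\sigma,c_0$, with the following properties.

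(a) For every design, $\mathcal R_m(C\kappa^*)\leq\eta$.

(b) We have $\mathcal R_m(c\kappa^*)\geq1/2-\eta$ in two cases: (i) for the balanced design without regressors, whenever $T\geq3m$ and $n\geq mb$; (ii) eventually along every regular sequence of designs with $c_0n\geq mb$.
\end{proposition}

Hence $\kappa^*$ is the minimax rate for each regular sequence of designs, and not only for the least favourable one. Within this class, entry, exit and asset-specific regressors affect the threshold only through constants.

\section{Implementation}

\emph{Penalty.} Any $g$ that dominates $\kappa$ slowly is suitable for fixed $m$. With bounded $b$ and $L$ and with $\rho=0$, one choice is $g=(1/\sqrt{nT}+1/n)\log\log(nT)$. The values of $b$ and $\rho$ express how much dependence the user accepts as idiosyncratic. They cannot in general be learned from the data, since the proof of Proposition 5 exhibits factors and errors with the same distribution.

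\emph{Computation.} We do not claim a polynomial-time algorithm for the minimization in (\ref{PC}). A global minimum is not needed, however. The lower bound in Lemma 2 holds for all admissible $F$ simultaneously. The proof of Proposition 3 therefore applies to any admissible, data-dependent candidates $\hat F_k$, provided that $V(\hat F_m)\leq V(H)+o_p(g)$.

\emph{Serial correlation.} The term $\rho/T$ reflects correlation of unknown form, and it can be reduced under short memory. Let the errors be as in Lemma 5(i) with $b=1$, and let $|\mathrm{Cov}(u_{i,t},u_{i,s})|\leq Ca^{|t-s|}$ with $a<1$. Replace each asset by $J$ artificial assets, one for each residue class of dates modulo $J$. The new panel is an admissible input because the pattern is unrestricted, and it has $\rho=O(a^J)$. In the original normalization by $nT$, the rate becomes $\sqrt{J/(nT)}+1/n+Ja^J/T$. Taking $J$ of order $\log(e+n/T)$ gives $\sqrt{\log(e+n/T)/(nT)}+1/n$. Assumption 1 and the strength condition then refer to the split panel.

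\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Ahn, S. C., and A. R. Horenstein (2013). Eigenvalue ratio test for the number of factors. \emph{Econometrica} 81.

Ando, T., and J. Bai (2015). Asset pricing with a general multifactor structure. \emph{Journal of Financial Econometrics} 13.

Bai, J., and S. Ng (2002). Determining the number of factors in approximate factor models. \emph{Econometrica} 70.

Bai, J., and S. Ng (2021). Matrix completion, counterfactuals, and factor analysis of missing data. \emph{Journal of the American Statistical Association} 116.

Cai, C., G. Li, Y. Chi, H. V. Poor, and Y. Chen (2021). Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. \emph{Annals of Statistics} 49.

Cattaneo, M. D., M. Jansson, and W. K. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{Journal of the American Statistical Association} 113.

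Chamberlain, G., and M. Rothschild (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. \emph{Econometrica} 51.

Chen, Y., and X. Li (2022). Determining the number of factors in high-dimensional generalized latent factor models. \emph{Biometrika} 109.

Czarnowske, D., and A. Stammann (2020). Inference in unbalanced panel data models with interactive fixed effects. arXiv:2004.03414.

Decell, H. P. (1965). An application of the Cayley--Hamilton theorem to generalized matrix inversion. \emph{SIAM Review} 7.

Deshpande, A., L. Rademacher, S. Vempala, and G. Wang (2006). Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing} 2.

Dobriban, E., and W. J. Su (2018). Robust inference under heteroskedasticity via the Hadamard estimator. arXiv:1807.00347.

Dudley, R. M. (1978). Central limit theorems for empirical measures. \emph{Annals of Probability} 6.

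Fortin, A.-P., P. Gagliardini, and O. Scaillet (2023). Latent factor analysis in short panels. arXiv:2306.14004.

Freyaldenhoven, S. (2022). Factor models with local factors: determining the number of relevant factors. \emph{Journal of Econometrics} 229.

Gagliardini, P., E. Ossola, and O. Scaillet (2019). A diagnostic criterion for approximate factor structure. \emph{Journal of Econometrics} 212.

Goldberg, P. W., and M. R. Jerrum (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18.

Hartley, H. O., J. N. K. Rao, and G. Kiefer (1969). Variance estimation with one unit per stratum. \emph{Journal of the American Statistical Association} 64.

Jin, S., K. Miao, and L. Su (2021). On factor models with random missing: EM estimation, inference, and cross validation. \emph{Journal of Econometrics} 222.

Onatski, A. (2010). Determining the number of factors from empirical distribution of eigenvalues. \emph{Review of Economics and Statistics} 92.

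Onatski, A., M. J. Moreira, and M. Hallin (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Annals of Statistics} 41.

Ross, S. A. (1976). The arbitrage theory of capital asset pricing. \emph{Journal of Economic Theory} 13.

Rudelson, M., and R. Vershynin (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability} 18.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society} 133.

Xiong, R., and M. Pelger (2023). Large dimensional latent factor modeling with missing observations and applications to causal inference. \emph{Journal of Econometrics} 233.

Zeng, P., Y. Zeng, and L. Zhu (2026). Missingness-adaptive factor identification in high-dimensional data. arXiv:2604.18497.

Zhang, A. R., T. T. Cai, and Y. Wu (2022). Heteroskedastic PCA: algorithm, optimality, and applications. \emph{Annals of Statistics} 50.

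Zhang, Y., and J. Kileel (2023). Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.

Zhou, Y., and Y. Chen (2025). Deflated HeteroPCA: overcoming the curse of ill-conditioning in heteroskedastic PCA. \emph{Annals of Statistics} 53.
\par}

\section*{Appendix 1\quad Regularity conditions}

\begin{Aassumption}
There are a constant $\sigma>0$, numbers $b\in\{1,\dots,n\}$, $L\geq1$ and $\rho\in[0,1]$ that may depend on $(n,T)$, a partition of the assets into at most $b$ groups, nonrandom matrices $\Omega_i$ with $\|\Omega_i\|_{op}\leq\sigma^2\rho$, and an event $\mathcal G$ with $P(\mathcal G)\to1$, such that the following holds. For every group $G$, every $z\geq1$, all nonrandom vectors $a_i$, and all nonrandom symmetric matrices $B_i$ with zero diagonal, each of the inequalities
\begin{align}
\Big|\sum_{i\in G}a_i'u_i\Big|&\leq\sigma\Big(Lz\sum_{i\in G}\|a_i\|^2\Big)^{1/2},\label{lin}\\
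\Big|\sum_{i\in G}[u_i'B_iu_i-\tr(B_i\Omega_i)]\Big|&\leq\sigma^2\Big(z\sum_{i\in G}\|B_i\|^2\Big)^{1/2}+\sigma^2Lz\max_{i\in G}\|B_i\|\label{quad}
\end{align}
holds on $\mathcal G$, outside an event of probability at most $2e^{-z}$.
\end{Aassumption}

Dependence is weak within each group and unrestricted between groups. Under block dependence, a group takes one asset from each block. The matrix $\Omega_i$ is the covariance matrix of $u_i$ less any diagonal matrix, so heteroskedasticity does not contribute to $\rho$. The event $\mathcal G$ permits truncation of heavy tails.

Assumption A.1 and the high-level moment conditions of GOS are of different forms, and we do not claim that theirs imply ours. Appendix 3 shows that ours covers their block-dependence setting. Since we condition on the design, the regressors are strictly exogenous, as they are in that setting.

\section*{Appendix 2\quad Proofs}

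We use two published results.

(i) \emph{Sign patterns} (Warren (1968), in the form of Goldberg and Jerrum (1995), Corollary 2.1). A list of $J\geq\nu$ real polynomials of degree at most $r\geq1$ in $\nu$ variables takes at most $(8erJ/\nu)^\nu$ sign vectors in $\{-,0,+\}^J$.

(ii) \emph{Sub-Gaussian forms} (Hoeffding's inequality, and Rudelson and Vershynin (2013), Theorem 1.1). Let the vector $\epsilon$ have independent, centred coordinates with sub-Gaussian norms at most $\tau$. For an absolute constant $C$, each of
\[
|a'\epsilon|\leq C\tau\sqrt z\,\|a\|,\qquad |\epsilon'B\epsilon-E[\epsilon'B\epsilon]|\leq C\tau^2(\sqrt z\,\|B\|+z\|B\|_{op})
\]
holds with probability at least $1-2e^{-z}$.

In the upper bounds we rescale so that $\sigma=1$, and $C$ denotes constants that depend only on $d$. We set the unobserved errors to zero, which preserves Assumption A.1 with $D_i\Omega_iD_i$ in place of $\Omega_i$. For a group $G$ of size $n_G$, put
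\[
\kappa_G=\sqrt{n_GT}+LT\log^2(e+n_G/T)+\rho n_G .
\]
The functions $\sqrt x$ and $\log^2(e+x)$ are nonnegative and concave on $[0,\infty)$, so
\begin{equation}\label{sumk}
\sum_G\kappa_G\leq nT\kappa .
\end{equation}

\subsection*{A.2.1\quad Proof of Proposition 1}

The first lemma is applied on the observed dates of each asset.

\begin{lemma}\label{l1}
Let $\Pi$ be an orthogonal projection of rank $r$ with diagonal elements $\ell_t\leq1/3$, and let $M=I-\Pi$.

(i) The matrix $M\odot M$ is invertible, and its inverse has norm at most $9/2$ as an operator on $\ell^1$, $\ell^2$ or $\ell^\infty$.

(ii) Let $w=(M\odot M)^{-1}\one$ and $A=M\diag(w)M$. Then $1\leq w_t\leq2$, $M\leq A\leq2M$, the diagonal of $A-I$ is zero, and $\|A-I\|_*\leq4r$.

(iii) If $\tilde A$ is built from another such projection $\tilde\Pi$, then $\|A-\tilde A\|\leq22\|\Pi-\tilde\Pi\|$. In particular, $\|A-I\|\leq22\sqrt r$.
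\end{lemma}

For symmetric $Z$, let $\mathcal T_i(Z)=M_iZM_i-M_i\diag(a)M_i$, where $(M_i\odot M_i)a$ equals the diagonal of $M_iZM_i$. Then $\mathcal T_i(Z)$ belongs to the space of symmetric $B$ with $B=M_iBM_i$ and zero diagonal, and $Z-\mathcal T_i(Z)$ is orthogonal to that space. So $\mathcal T_i$ is an orthogonal projection for the Frobenius inner product. A projection of this kind also appears in Fortin et al.\ (2023). Since $\hat S=(nT)^{-1}\sum_i\mathcal T_i(y_iy_i')$, we have, with $s_i=M_iH\theta_i$,
\begin{equation}\label{trS}
nT\tr(\hat SZ)=\sum_i(s_i+u_i)'\mathcal T_i(Z)(s_i+u_i).
\end{equation}
For a unit vector $v$, we have $\|\mathcal T_i(vv')\|\leq1$. Lemma 1(i) gives $\|\mathcal T_i(vv')\|_*\leq11/2$.

\textbf{a)} The unit sphere has a $1/4$-net with at most $9^T$ points, and $\|\hat S\|_{op}\leq2\max_v|v'\hat Sv|$ over this net. Apply (\ref{quad}) to $B_i=\mathcal T_i(vv')$ with $4zT$ in place of $z$. On $\mathcal G$, outside an event of probability $2e^{-z}$, we get $\max_v|\sum_{i\in G}u_i'B_iu_i|\leq Cz\kappa_G$. Integrating over $z$ and using (\ref{sumk}) and (\ref{trS}) gives $E[\one_{\mathcal G}\|\hat S\|_{op}]\leq C\kappa$. This proves (a).

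\textbf{b)} Normalize $H'H=I_m$, and take $Z=HH'$ and $B_i=\mathcal T_i(Z)$. The matrix $M_iZM_i$ has operator norm at most one, and its range lies in that of $\Pi_i(H)$. Hence $0\leq M_iZM_i\leq\Pi_i(H)$, and its diagonal elements lie in $[0,c/9]$. Lemma 1(i) gives $|a_t|\leq c/2$. Therefore
\[
s_i'B_is_i=\theta_i'(H'M_iH)^2\theta_i-\sum_ta_ts_{i,t}^2\geq\frac c2\|s_i\|^2 .
\]
We have $\|B_i\|\leq\sqrt m$ and $\|B_i\|_*\leq11m/2$. By (\ref{lin}) and the Cauchy--Schwarz inequality over groups,
\[
\frac1{nT}\sum_is_i'B_iu_i=O_p\Big(\sqrt{\frac{Lb\,\Delta_0}{nT}}\Big)=O_p(\sqrt{\kappa\Delta_0}).
\]
By (\ref{quad}) and (\ref{sumk}), $(nT)^{-1}\sum_iu_i'B_iu_i=O_p(\kappa)$. Thus $m\mu_1(\hat S)\geq\tr(\hat SZ)\geq c\Delta_0/2-O_p(\sqrt{\kappa\Delta_0}+\kappa)$, and (b) follows.

\subsection*{A.2.2\quad Proof of Propositions 2 and 3}

The main step is the following uniform bound. Let $U=(nT)^{-1}\sum_i\|u_i\|^2$.

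\begin{lemma}\label{l2}
Under Assumptions 1 and A.1, there is a random variable $Y\geq0$ with $E[\one_{\mathcal G}Y]\leq C\kappa$ such that $V(H)\leq U+(m+1)^2Y$ and
\[
V(F)\geq U+\tfrac14\Delta(F)-(k+m+1)^2Y\qquad\text{for all }k\geq0\text{ and }F\in\mathcal F_k .
\]
\end{lemma}

By Markov's inequality, the event $\{5(m+1)Y<g\}$ has at least the probability stated in Proposition 2. We work on this event. For $l>m$, we have $l^2-m^2\geq l^2/(m+1)$ and $(l+m+1)^2+(m+1)^2\leq5l^2$. Hence
\[
PC(l)-PC(m)\geq l^2\Big(\frac g{m+1}-5Y\Big)>0,
\]
which is (a). For $k<m$ with $\Delta_k\geq8m^2g$, we have $m\geq1$ and
\[
\xi(k)\geq PC(k)-PC(m)\geq\tfrac14\Delta_k-m^2g-8m^2Y\geq m^2(g-8Y)>0,
\]
which is (b). Part (a) gives $\hat k\leq m$. Since $\Delta_k$ is nonincreasing in $k$, part (b) gives $\hat k\geq m$ when $\Delta_{m-1}\geq8m^2g$. This proves Proposition 3.

\subsection*{A.2.3\quad Proof of Proposition 4}

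For the upper bound, take $F=HW$, where $W$ contains $k$ leading orthonormal eigenvectors of $\sum_i\theta_i\theta_i'$. Then $\|M_i(F)H\theta_i\|\leq\|H(I-WW')\theta_i\|$, and we sum the squares.

For the lower bound, $\Delta(F)$ is a sum of nonnegative terms over assets, so it suffices to bound the contribution of one set $\mathcal N$ for arbitrary $F$. We weight subsets by squared determinants, as in volume sampling (Deshpande, Rademacher, Vempala and Wang (2006)). Write $r_i=M_i(F)H\theta_i=M_i(H\theta_i-F\lambda_i)$ with $\lambda_i\in\mathbb R^k$. Let $O$ be an $|\mathcal N|\times k$ matrix with orthonormal columns, whose span contains the columns of the matrix with rows $\lambda_i'$. A subscript $S$ selects rows.

For $S=\{i_1<\dots<i_{k+1}\}\subset\mathcal N$, put $a_{S,i_l}=(-1)^{l+1}\det O_{S\setminus\{i_l\}}$, where the empty determinant equals one. Then $\sum_{i\in S}a_{S,i}v_i=\det[v:O]_S$ for every $v\in\mathbb R^{\mathcal N}$. In particular, $\sum_{i\in S}a_{S,i}\lambda_i=0$. Since $M_SM_i=M_S$ for $i\in S$, we obtain $M_SH\sum_{i\in S}a_{S,i}\theta_i=M_S\sum_{i\in S}a_{S,i}r_i$. Hence
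\[
T\gamma_k(\mathcal N)\Big\|\sum_{i\in S}a_{S,i}\theta_i\Big\|^2\leq(k+1)\sum_{i\in S}a_{S,i}^2\|r_i\|^2 .
\]
We sum over $S$. The Cauchy--Binet formula gives $\sum_{S\ni i}a_{S,i}^2\leq\det(O'O)=1$ and $\sum_S(\det[v:O]_S)^2=\|(I-OO')v\|^2$. Let $\Theta$ have rows $\theta_i'$, $i\in\mathcal N$. Applying the last identity to each column of $\Theta$ gives
\[
(k+1)\sum_{i\in\mathcal N}\|r_i\|^2\geq T\gamma_k(\mathcal N)\|(I-OO')\Theta\|^2\geq T\gamma_k(\mathcal N)\,\mu_{k+1}(\Theta'\Theta),
\]
because $OO'\Theta$ has rank at most $k$.

\subsection*{A.2.4\quad Proof of Proposition 5}

Part (a) follows from Proposition 2 with $g=\underline\Delta/(8m^2)$, since $\kappa\leq C\kappa^*$ when $L=1$. For part (b), we build two mixtures of models, with $m-1$ and $m$ factors, that are close in total variation.

\textbf{Construction.} In case (i), let $\mathcal N$ be the set of all assets. Choose disjoint sets $\mathcal N_1,\dots,\mathcal N_m\subset\mathcal N$, each of size $n'=b\lfloor|\mathcal N|/(mb)\rfloor\geq|\mathcal N|/(2m)$. Factor $j$ consists of independent random signs on $T'$ dates and is zero elsewhere. In case (i), these $m$ sets of dates are disjoint and $T'=\lfloor T/m\rfloor$. In case (ii), $T'=T$. For $j<m$, factor $j$ has a large common loading on $\mathcal N_j$ and zero loadings elsewhere. We set $\beta_i=0$.

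Both mixtures contain the first $m-1$ factors, drawn independently of everything else. The first adds an error matrix $U_0$. The second adds $h\vartheta'+U_1$, where $h$ is the last factor and $\vartheta\in\mathbb R^n$ holds its loadings. These terms vanish outside $\mathcal N_m$ and the dates of $h$. Divide $\mathcal N_m$ into $J=n'/b$ blocks of size $b$, and let each group in Assumption A.1 take one asset from each block. Let $\sigma_0$ be a small multiple of $\sigma$. We use one of three choices.

1) Let $U_0$ and $U_1$ have $N(0,\sigma_0^2)$ entries, identical within blocks and independent across blocks and dates. Let $\vartheta$ equal $\sigma_0\tau\zeta_j$ on block $j$, with independent signs $\zeta_j$ and $\tau^4JT'=\eta^2$. We use the usual second-moment argument for spiked models; see Onatski, Moreira and Hallin (2013) for a related exact analysis. With independent copies $\tilde h,\tilde\zeta$, the chi-square divergence satisfies
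\[
1+\chi^2=E\,e^{\tau^2(h'\tilde h)(\zeta'\tilde\zeta)}\leq E\,e^{\tau^4J(h'\tilde h)^2/2}\leq(1-\tau^4JT')^{-1/2}\leq1+\eta^2 .
\]
The first two inequalities use $\cosh x\leq e^{x^2/2}$, the second after writing $e^{x^2/2}$ as a Gaussian moment generating function. The total variation distance is at most $\eta/2$, and $T'\|\vartheta\|^2=\sigma_0^2\eta\sqrt{bn'T'}$.

2) Let $\vartheta$ equal $\sigma_0$ on one block and zero elsewhere. Let $U_1=0$ and $U_0=h\vartheta'$, where the signs in $U_0$ are viewed as serially independent errors. The two laws coincide, and $T'\|\vartheta\|^2=\sigma_0^2bT'$.

3) Let the $\vartheta_i$, $i\in\mathcal N_m$, be independent signs multiplied by $\sigma_0\sqrt{\rho/T'}$. Let $U_1=0$ and $U_0=h\vartheta'$, and view the first mixture conditionally on $h$. The errors are then independent across assets, with covariance matrices of operator norm at most $\sigma_0^2\rho$. The two laws coincide, and $T'\|\vartheta\|^2=\sigma_0^2\rho n'$.

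In each choice, Lemma 5(i) gives Assumption A.1 with $L=1$ and $P(\mathcal G)=1$. We retain the choice with the largest $\|\vartheta\|$, for which $\|\vartheta\|^2/n\geq c\kappa^*$.

\textbf{Membership in the classes.} In case (i), the leverages are at most $1/T'\leq1/3$, and $H'M_SH=T'I_m$ for all $S$.

In case (ii), let $S$ be a single asset or a subset of $\mathcal N$ of size at most $m$. Then $\tr M_S\geq c_0T-md$. Apply result (ii) to each entry of $H'M_SH$, and take a union bound over the at most $(n+1)^m$ sets. Since $\log n=o(T)$, with probability tending to one we have $H'M_SH\geq(c_0T/2)I_m$ for all of them. On this event, any $v=D_i(X_i\alpha+H\lambda)$ satisfies $\|\lambda\|\leq C\|v\|/\sqrt T$, and therefore $\|D_iX_i\alpha\|\leq C\|v\|$. Here $C$ may depend on $m$ and $c_0$. If $\bar\ell$ is the largest leverage of the regressors, it follows that $v_t^2\leq C(\bar\ell+1/T)\|v\|^2$. A leverage is the maximum of $v_t^2/\|v\|^2$ over the column space, so $H$ is eventually admissible.

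In both cases $\sum_i\theta_i\theta_i'$ is diagonal. Proposition 4, applied to $\mathcal N$, gives $\Delta_{m-1}\geq c\kappa^*$ in the second mixture. If $m\geq2$, it also gives $\Delta_{m-2}\geq c\kappa^*$ in the first. Thus the two worst-case error probabilities sum to at least $1-\eta/2$ in case (i), and to at least $1-\eta/2-o(1)$ in case (ii).

\subsection*{A.2.5\quad Proof of Lemma 1}

(i) We have $\sum_s\Pi_{ts}^2=\ell_t$. Row $t$ of the symmetric matrix $M\odot M$ has diagonal element $(1-\ell_t)^2$ and off-diagonal sum $\ell_t(1-\ell_t)$. The difference is $(1-\ell_t)(1-2\ell_t)\geq2/9$. Diagonal dominance gives the bound on $\ell^\infty$, symmetry gives it on $\ell^1$, and Gershgorin's theorem gives it on $\ell^2$.

(ii) The vector $w=\one+v$ solves $(M\odot M)w=\one$ if and only if
\[
v_t=\frac1{1-2\ell_t}\sum_s\Pi_{ts}^2(1-v_s)\qquad\text{for all }t.
\]
The right side maps the unit cube into its subset $\prod_t[0,3\ell_t]$. By Brouwer's theorem and (i), the unique solution satisfies $0\leq v_t\leq3\ell_t\leq1$. Hence $M\leq A\leq2M$. The diagonal of $A$ is $(M\odot M)w=\one$. Finally, $A-I=-\Pi+M\diag(v)M$ has nuclear norm at most $r+3r$.

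(iii) Let $Z=M\diag(\tilde w)M-\tilde A$. Since $\tilde w_t\leq2$, we have $\|Z\|\leq4\|\Pi-\tilde\Pi\|$. The diagonal of $Z$ is $(M\odot M)(\tilde w-w)$, so $\|w-\tilde w\|\leq\frac92\|Z\|$. The identity $A-\tilde A=M\diag(w-\tilde w)M+Z$ gives the claim. Taking $\tilde\Pi=0$ gives the last statement.

\subsection*{A.2.6\quad Proof of Lemma 2}

We need a covering bound and a chaining bound. Both rest on standard techniques. The first combines result (i) with the random separation argument of Dudley (1978); see Zhang and Kileel (2023) for related bounds on algebraic sets. Nets are subsets of the set they cover.

\begin{lemma}\label{l3}
Let $\phi_1,\dots,\phi_N$ map a set $\mathcal A\subset\mathbb R^\nu$, $\nu\geq1$, into the unit ball of a Euclidean space. Suppose that, for all $i$, $\zeta$ and $\zeta_0$, the truth of $\langle\zeta,\phi_i(a)\rangle>\zeta_0$ is determined on $\mathcal A$ by the signs of $r$ polynomials in $a$ of degree at most $r$. Then, for $0<\varepsilon\leq1$, the set $\mathcal A$ has an $\varepsilon$-net with at most $(Cr/\varepsilon)^{4\nu}$ points for the pseudometric $(N^{-1}\sum_i\|\phi_i(a)-\phi_i(\tilde a)\|^2)^{1/2}$.
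\end{lemma}

\begin{lemma}\label{l4}
Let $\mathcal V$ be a set of arrays $v=(v_i)_{i\in G}$ with $\|v\|\leq2$. Suppose that, for some $\bar p\geq1$ and all $j\geq0$, it has a $2^{-j}$-net with at most $e^{\bar p(j+1)}$ points. Then, for $z\geq1$, we have $\sup_{v\in\mathcal V}|\sum_iv_i'u_i|\leq C\sqrt{Lz\bar p}$ on $\mathcal G$, outside an event of probability at most $4e^{-z\bar p}$.
\end{lemma}

Fix a group $G$ of size $N$, an integer $k\geq0$ and $z\geq1$. In Steps 1--5, sums run over $i\in G$ and we work on $\mathcal G$. Put
\[
K=k+m+1,\quad p=TK\log(eK),\quad \Lambda=\log(e+N/T),\quad \delta=\frac T{N+T},\quad s=N\delta^2 .
\]
Then $\log(1/\delta)\leq\Lambda$ and $s\leq N\delta\leq T$. Let $\mathcal E$ be the family of subsets of $G$ with at most $2s$ elements. Since $s\log(1/\delta)\leq N\delta$, the binomial theorem gives
\begin{equation}\label{cardE}
|\mathcal E|\leq\delta^{-2s}(1+\delta)^N\leq e^{3T}.
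\end{equation}
For $F\in\mathcal F_k$, define
\[
A_i(F)=M_i(F)\diag(w_i(F))M_i(F),\quad B_i(F)=A_i(F)-D_i,\quad r_i(F)=M_i(F)H\theta_i,
\]
and $\|r(F)\|^2=\sum_i\|r_i(F)\|^2$. The matrix $P_i(F)=M_i-M_i(F)$ is the orthogonal projection on the column space of $M_iF$. Omitting the argument $F$, Lemma 1(ii) gives
\begin{equation}\label{expand}
y_i'A_iy_i-\|u_i\|^2\geq\|r_i\|^2+2r_i'A_iu_i+u_i'B_iu_i .
\end{equation}

\textbf{Step 1: nets.} For $c\in\mathbb R$, let $\varphi_i(F,c)=c\,r_i(F)\one\{c^2\|r_i(F)\|^2\leq1\}$. On $\mathcal F_k\times\mathbb R$, define
\[
\dist^2\big((F,c),(\tilde F,\tilde c)\big)=\frac1N\sum_i\Big(\|P_i(F)-P_i(\tilde F)\|^2+\|\varphi_i(F,c)-\varphi_i(\tilde F,\tilde c)\|^2\Big).
\]
Let $e_j(F)$ be the $j$th elementary symmetric function of the eigenvalues of $F'M_iF$, with $e_0=1$. It is a polynomial of degree at most $2j$ in $F$. The rank $l$ of $M_iF$ is the largest $j$ with $e_j(F)>0$, and
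\[
P_i(F)=\frac1{e_l(F)}\sum_{j=1}^l(-1)^{j+1}e_{l-j}(F)\,(M_iFF'M_i)^j
\]
(Decell (1965)). Indeed, the right side is the polynomial $1-\prod_{j\leq l}(1-x/\mu_j)$ evaluated at $M_iFF'M_i$, whose nonzero eigenvalues are $\mu_1,\dots,\mu_l$.

Consider the maps $\phi_i=(P_i,\varphi_i)/\sqrt K$, which take values in the unit ball. For each of the $k+1$ possible ranks, clearing denominators turns the condition $c^2\|r_i\|^2\leq1$ into a polynomial inequality of degree at most $4k+2$. The same holds for a linear inequality in $\phi_i$, in each of the two truncation cases. So Lemma 3 applies with $\nu=kT+1$ and $r=CK$. Every subset of $\mathcal F_k\times\mathbb R$ therefore has an $\varepsilon$-net for $\dist$ with at most
\begin{equation}\label{net}
\exp\{Cp\log(e/\varepsilon)\}
\end{equation}
points, for $0<\varepsilon\leq1$. Taking the subset $\mathcal F_k\times\{0\}$, we obtain maps $\pi_j:\mathcal F_k\to\mathcal F_k$, $j\geq0$, with at most $e^{Cp(j+1)}$ values, such that
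\begin{equation}\label{pij}
\sum_i\|P_i(F)-P_i(\pi_jF)\|^2\leq N16^{-j}.
\end{equation}

\textbf{Step 2: exceptional assets.} Let $E(F)$ be the set of $i\in G$ for which
\[
\|r_i(F)\|^2>\|r(F)\|^2/s,\qquad\text{or}\qquad\|P_i(F)-P_i(\pi_jF)\|>2^{1-j}/\delta\ \text{ for some }j\geq0 .
\]
At most $s$ assets satisfy the first condition. By (\ref{pij}), at most $\sum_{j\geq0}N16^{-j}\delta^24^{j-1}=s/3$ satisfy the second. Hence $E(F)\in\mathcal E$. The map $F\mapsto E(F)$ is nonrandom.

\textbf{Step 3: contribution of the exceptional assets.} Let $Q_i=\Pi_i([F:H])$. Its range contains $r_i$ and the range of $\Pi_i(F)$. Since $A_i\geq M_i(F)$,
\begin{equation}\label{crude}
y_i'A_iy_i-\|u_i\|^2\geq\|r_i\|^2+2r_i'Q_iu_i-\|Q_iu_i\|^2\geq\tfrac12\|r_i\|^2-3\|Q_iu_i\|^2 .
\end{equation}
Let $\mathcal V_1$ be the set of arrays with $\|v\|\leq1$ of the form $v_i=\one\{i\in E\}D_i(X_i\alpha_i+\Gamma\lambda_i)$, where $E\in\mathcal E$, $\Gamma\in\mathbb R^{T\times K}$, $\alpha_i\in\mathbb R^d$ and $\lambda_i\in\mathbb R^K$. For every $F$,
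\[
\Big(\sum_{i\in E(F)}\|Q_iu_i\|^2\Big)^{1/2}\leq\sup_{v\in\mathcal V_1}\sum_iv_i'u_i .
\]
For fixed $E$, the whole array $v$ is a quadratic function of at most $KT+2s(K+d)\leq CKT$ parameters. Apply Lemma 3 to this single map, restricted to the parameters with $\|v\|\leq1$, and use (\ref{cardE}). Then Lemma 4 applies with $\bar p=Cp$. Outside an event of probability $4e^{-zp}$, we get, for all $F$,
\begin{equation}\label{b1}
\sum_{i\in E(F)}\|Q_iu_i\|^2\leq CLzp .
\end{equation}

\textbf{Step 4: linear term for the other assets.} Let $\mathcal V_2$ be the set of arrays with $\|v\|\leq2$ of the form
\[
v_i=\one\{i\notin E\}\,s^{-1/2}A_i(F)\varphi_i(F,c),\qquad E\in\mathcal E,\ F\in\mathcal F_k,\ c\in\mathbb R .
\]
By Lemma 1 and $\|\varphi_i\|\leq1$, two such arrays with the same $E$ differ in norm by at most $C\sqrt{N/s}\,\dist=C\dist/\delta$. By (\ref{cardE}) and (\ref{net}), Lemma 4 applies with $\bar p=Cp\Lambda$.

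If $r(F)\neq0$, choose $E=E(F)$ and $c=\sqrt s/\|r(F)\|$. The truncation in $\varphi_i$ is inactive outside $E(F)$, so $v_i=\one\{i\notin E(F)\}A_ir_i/\|r(F)\|$. This array has norm at most 2 and belongs to $\mathcal V_2$. Outside an event of probability $4e^{-zp}$, we get, for all $F$,
\begin{equation}\label{b2}
2\Big|\sum_{i\notin E(F)}r_i'A_iu_i\Big|\leq C\|r(F)\|\sqrt{Lzp\Lambda}\leq\tfrac14\|r(F)\|^2+CLzp\Lambda .
\end{equation}

\textbf{Step 5: quadratic term for the other assets.} Put $Z_{i,0}=B_i(\pi_0F)$ and $Z_{i,j}=B_i(\pi_jF)-B_i(\pi_{j-1}F)$ for $j\geq1$. These matrices have zero diagonal. By Lemma 1(iii), (\ref{pij}) and the definition of $E(F)$, we have $B_i(F)=\sum_{j\geq0}Z_{i,j}$ and
\[
\sum_i\|Z_{i,j}\|^2\leq CNK16^{-j},\qquad\max_{i\notin E(F)}\|Z_{i,j}\|\leq C\sqrt K\min\{1,2^{-j}/\delta\}.
\]
As $F$ varies, the array $(\one\{i\notin E(F)\}Z_{i,j})_{i\in G}$ takes at most $e^{C_1p(j+1)}$ values, all nonrandom. Apply (\ref{quad}) to each of them with $(C_1+1)zp(j+1)$ in place of $z$. The total failure probability is at most $\sum_{j\geq0}2e^{-zp(j+1)}\leq4e^{-zp}$. Outside that event, for all $F$,
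\begin{align*}
\Big|\sum_{i\notin E(F)}[u_i'B_iu_i-\tr(B_i\Omega_i)]\Big|
&\leq Cz\sum_{j\geq0}(j+1)\Big(4^{-j}\sqrt{NKp}+Lp\sqrt K\min\{1,2^{-j}/\delta\}\Big)\\
&\leq Cz\big(\sqrt{NKp}+Lp\sqrt K\Lambda^2\big).
\end{align*}
Lemma 1(ii) gives $|\tr(B_i\Omega_i)|\leq4(k+d)\rho$. Since $p\leq CTK^{3/2}$, we conclude that
\begin{equation}\label{b3}
\Big|\sum_{i\notin E(F)}u_i'B_iu_i\Big|\leq CzK^2\kappa_G .
\end{equation}

\textbf{Step 6: conclusion.} Use (\ref{crude}) on $E(F)$ and (\ref{expand}) on its complement, and insert (\ref{b1})--(\ref{b3}). On $\mathcal G$, outside an event of probability $12e^{-zp}\leq12e^{-z(k+1)}$,
\begin{equation}\label{low}
\sum_{i\in G}\big(y_i'A_i(F)y_i-\|u_i\|^2\big)\geq\tfrac14\|r(F)\|^2-(k+m+1)^2\,Cz\kappa_G\qquad\text{for all }F\in\mathcal F_k .
\end{equation}
The failure probabilities sum over $k\geq0$ to at most $24e^{-z}$. At $F=H$ we have $r_i=0$. One application of (\ref{quad}) and Lemma 1 then gives, outside an event of probability $2e^{-z}$,
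\begin{equation}\label{up}
\sum_{i\in G}\big(y_i'A_i(H)y_i-\|u_i\|^2\big)=\sum_{i\in G}u_i'B_i(H)u_i\leq(m+1)^2\,Cz\kappa_G .
\end{equation}
Let $Y_G$ be the smallest nonnegative number that can replace $Cz\kappa_G$ in (\ref{up}) and in (\ref{low}) for all $k$. We have shown that $P(\mathcal G\cap\{Y_G>Cz\kappa_G\})\leq26e^{-z}$ for all $z\geq1$. Hence $E[\one_{\mathcal G}Y_G]\leq C\kappa_G$. Since $V(F)=(nT)^{-1}\sum_{i=1}^ny_i'A_i(F)y_i$, the lemma follows from (\ref{sumk}) with $Y=(nT)^{-1}\sum_GY_G$.

\subsection*{A.2.7\quad Proof of Lemma 3}

Draw $i$ uniformly and, independently, $(\zeta,\zeta_0)$ from the standard Gaussian law. Call $a\mapsto\one\{\langle\zeta,\phi_i(a)\rangle>\zeta_0\}$ a test. Two vectors $v,\tilde v$ of the unit ball fall on different sides of the random hyperplane with probability $\omega/\pi$, where $\omega$ is the angle between $(v,-1)$ and $(\tilde v,-1)$. The Gram determinant of these two vectors is at least $\|v-\tilde v\|^2$, and their norms are at most $\sqrt2$. So $\omega\geq\sin\omega\geq\|v-\tilde v\|/2\geq\|v-\tilde v\|^2/4$. A test therefore separates two parameters at distance above $\varepsilon$ with probability at least $\varepsilon^2/(4\pi)$.

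Take $Q\geq2$ parameters at mutual distances above $\varepsilon$, and $J=\nu+\lceil8\pi\varepsilon^{-2}\log Q\rceil$ independent tests. Some pair remains unseparated with probability at most $\frac12Q^2e^{-J\varepsilon^2/(4\pi)}<1$. Hence there are $J$ tests whose $rJ$ polynomials take at least $Q$ sign vectors. With $y=Q^{1/\nu}$, result (i) gives
\[
y\leq8er^2J/\nu\leq Cr^2\varepsilon^{-2}(1+\log y)\leq2Cr^2\varepsilon^{-2}\sqrt y .
\]
Thus $Q\leq(Cr/\varepsilon)^{4\nu}$. A maximal separated set is the required net.

\subsection*{A.2.8\quad Proof of Lemma 4}

Let $v^{(j)}$ be a point of the $j$th net within $2^{-j}$ of $v$, and let $v^{(-1)}=0$. Then $v=\sum_{j\geq0}(v^{(j)}-v^{(j-1)})$. The $j$th increment has norm at most $3\cdot2^{-j}$ and takes at most $e^{2\bar p(j+1)}$ values. Apply (\ref{lin}) to each value with $3z\bar p(j+1)$ in place of $z$. The total failure probability is at most $\sum_j2e^{-z\bar p(j+1)}\leq4e^{-z\bar p}$. The bounds sum to $\sum_j3\cdot2^{-j}\sqrt{3Lz\bar p(j+1)}\leq C\sqrt{Lz\bar p}$.

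\section*{Appendix 3\quad Check of Assumption A.1 under linear and block dependence}

\begin{lemma}\label{l5}
Assumption A.1 holds with $\sigma=C\sigma_0$, for an absolute constant $C$, in each of the following cases.

(i) The assets form at most $b$ groups. In each group the stacked errors equal $\Gamma\epsilon$, where $\Gamma$ is nonrandom, $\|\Gamma\|_{op}\leq\sigma_0$, and $\epsilon$ has independent centred coordinates with sub-Gaussian norms at most one. Each $\mathrm{Var}(u_i)$ is within $\sigma_0^2\rho$ of a diagonal matrix in operator norm. Here $L=1$ and $P(\mathcal G)=1$.

(ii) The assets form independent blocks of size at most $b$. The errors of each asset are independent over time and centred, with $E|u_{i,t}|^q\leq\sigma_0^q$ for some $q>2$, and $nT\to\infty$. Here $\rho=0$ and $L=(nT)^{2/q}\log^2(nT)$.
\end{lemma}

Case (i) with $b=1$ covers all centred Gaussian errors whose covariance matrix has bounded eigenvalues. With general $b$, it covers independent blocks of sub-Gaussian, serially independent errors with any dependence inside a block.

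In case (ii), $\kappa$ is at most of order $\sqrt{b/(nT)}+(b/n)(nT)^{2/q}\log^4(nT)$. It has the optimal order $\kappa^*$ when $bT(nT)^{4/q}\log^8(nT)=O(n)$. GOS verify their assumptions for $q\geq8$, blocks of size about $n^{1-\alpha}$, and $T\leq n^{\alpha-4/q-\varepsilon}$ with $\varepsilon>0$. Throughout that range, $T\kappa$ tends to zero as a power of $n$, whereas their penalty must satisfy $Tg\to\infty$. For i.i.d.\ errors with only $q\geq8$ moments and comparable $n$ and $T$, our result still covers strong factors, but requires a larger penalty than theirs.

\medskip
\noindent\textbf{Proof.} (i) Let $\Omega_i$ be $\mathrm{Var}(u_i)$ less the diagonal matrix in the statement. For $B_i$ with zero diagonal, $E[u_i'B_iu_i]=\tr(B_i\Omega_i)$. Let $B$ be block diagonal with blocks $B_i$. Then $\|\Gamma'B\Gamma\|\leq\sigma_0^2\|B\|$ and $\|\Gamma'B\Gamma\|_{op}\leq\sigma_0^2\max_i\|B_i\|$. Result (ii) of Appendix 2 gives (\ref{lin}) and (\ref{quad}).

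(ii) Take $\sigma_0=1$ and $nT\geq3$. Let the $j$th group contain the $j$th member of each block, so that all errors within a group are independent. Put $\tau=(nT\log(nT))^{1/q}$ and $\mathcal G=\{\max_{i,t}|u_{i,t}|\leq\tau\}$. Then $P(\mathcal G^c)\leq1/\log(nT)$. Define
\[
\bar u_{i,t}=E[u_{i,t}\one\{|u_{i,t}|\leq\tau\}],\qquad\epsilon_{i,t}=u_{i,t}\one\{|u_{i,t}|\leq\tau\}-\bar u_{i,t}.
\]
On $\mathcal G$ we have $u_i=\epsilon_i+\bar u_i$. Moreover $|\epsilon_{i,t}|\leq2\tau$, $E[\epsilon_{i,t}^2]\leq1$, and $\sum_i\|\bar u_i\|^2\leq nT\tau^{2-2q}\leq1$. Hoeffding's inequality gives (\ref{lin}), since $\tau^2\leq L$. It also gives, with probability at least $1-2e^{-z}$,
\[
\Big|\sum_{i\in G}(2\bar u_i'B_i\epsilon_i+\bar u_i'B_i\bar u_i)\Big|\leq C\tau\sqrt z\max_i\|B_i\| .
\]
The variables $Z_i=\epsilon_i'B_i\epsilon_i$, $i\in G$, are independent and centred, with $E[Z_i^2]\leq2\|B_i\|^2$. We discard those with $B_i=0$. Result (ii) gives $E[e^{|Z_i|/\psi_i}]\leq2$ for $\psi_i=C\tau^2\|B_i\|$. Let $a=4+8\log\tau$ and $|\lambda|\leq1/(a\max_i\psi_i)$. If $|Z_i|\leq a\psi_i$, then $e^{|\lambda Z_i|}\leq e$. Otherwise,
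\[
Z_i^2e^{|\lambda Z_i|}\leq32\psi_i^2e^{|Z_i|/(2\psi_i)}\leq32\psi_i^2e^{-a/2}e^{|Z_i|/\psi_i}.
\]
Since $e^{-a/2}\leq\tau^{-4}$, we get $E[e^{\lambda Z_i}]\leq1+\frac12\lambda^2E[Z_i^2e^{|\lambda Z_i|}]\leq\exp(C\lambda^2\|B_i\|^2)$. Chernoff's bound then gives, with probability at least $1-2e^{-z}$,
\[
\Big|\sum_{i\in G}Z_i\Big|\leq C\Big(z\sum_{i\in G}\|B_i\|^2\Big)^{1/2}+Ca\tau^2z\max_i\|B_i\| .
\]
Finally, $a\tau^2\leq CL$. Adding the two bounds, each with $2z$ in place of $z$, proves (\ref{quad}) with $\Omega_i=0$.

\end{document}
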